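\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,float}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\setlist[enumerate]{label=\textup{(\roman*)}}
\allowdisplaybreaks

\begin{document}

\title{Optimal conditional gradient methods for multiobjective composite optimization problems with H\"older condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
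This paper studies multiobjective composite optimization problems whose smooth parts have $\nu$-H\"older continuous gradients. The conditional gradient methods of Chen, Tang and Yang reduce the Pareto stationarity gap to $\epsilon$ in $O(\epsilon^{-1/\nu})$ iterations for convex problems and in $O(\epsilon^{-(1+\nu)/\nu})$ iterations otherwise. We first give a descent method that works on contractions of the feasible set, and then make it parameter-free. For convex problems it needs $O(\epsilon^{-2/(1+3\nu)})$ gradient evaluations and $O(\epsilon^{-4/(1+3\nu)})$ conditional gradient subproblems. For weakly convex problems it needs $O(\epsilon^{-(4+4\nu)/(1+3\nu)})$ evaluations and $O(\epsilon^{-(6+2\nu)/(1+3\nu)})$ subproblems. All four exponents improve on the earlier ones for every $\nu<1$. They are cases of one bound that covers every degree of nonconvexity allowed by the H\"older condition. We then prove matching lower bounds over this whole range: in high dimension, no deterministic method that evaluates the objectives only at feasible points can improve either count by more than a constant factor.
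\end{abstract}

\section{Introduction}

A multiobjective optimization problem asks for a decision that is good under several criteria at once. The criteria rarely share a minimizer, so one looks for \emph{Pareto optimal} points, at which no criterion can be improved without harming another \cite{miettinen}. Descent methods approach this goal by decreasing all objectives together until a measure of Pareto stationarity is small. The cost of doing so is the subject of this paper.

We consider the problem
\begin{equation}\label{mop}
\min_{x\in\R^n}\quad F(x)=G(x)+H(x),
\end{equation}
where $F=(f_1,\ldots,f_m)^\top$, $G=(g_1,\ldots,g_m)^\top$ and $H=(h_1,\ldots,h_m)^\top$. Each $g_i:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and each $h_i:\R^n\to\R$ is continuously differentiable. The set $X={\rm dom}(G)$ is nonempty and compact, with Euclidean diameter at most $D>0$. We assume the H\"older condition:
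\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item\label{A1} There are $\nu\in(0,1]$ and $M_\nu>0$ with $\|\nabla h_i(x)-\nabla h_i(y)\|\le M_\nu\|x-y\|^\nu$ for all $x,y\in X$ and all $i$.
\end{enumerate}

Tanabe et al.\ \cite{tanabe19,tanabe23} developed proximal gradient methods for \eqref{mop} with Lipschitz gradients, and Miyazaki et al.\ \cite{miyazaki} treated H\"older gradients. Conditional gradient methods avoid proximal steps. Their multiobjective versions are due to Assun\c{c}\~ao et al.\ \cite{afp21,afp23}, who measure stationarity by a gap function $\theta$ extending the Frank--Wolfe gap. Gon\c{c}alves et al.\ \cite{goncalves} obtained faster rates under strong or uniform convexity assumptions. Building on the scalar work of Ito et al.\ \cite{ito}, Chen, Tang and Yang \cite{cty} gave a parameter-free method under \ref{A1}. By their Theorems 4.6 and 4.7, it reaches $|\theta(x)|\le\epsilon$ in $O(\epsilon^{-(1+\nu)/\nu})$ iterations, and in $O(\epsilon^{-1/\nu})$ iterations when $H$ is convex.

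More is known for the objective residual of a single convex function. Ouyang and Squires \cite{ouyang} extended the sliding method of Lan and Zhou \cite{lanzhou} and reached residual $\epsilon$ with $O(\epsilon^{-2/(1+3\nu)})$ gradients and $O(\epsilon^{-4/(1+3\nu)})$ linear minimizations. Zhao \cite{zhao} reduced the second count to $O(\epsilon^{-2/(1+\nu)})$ by assuming H\"older smoothness on the whole space and evaluating gradients outside the feasible set. These results do not bound the gap at the same cost, because a residual of $\epsilon$ guarantees only a gap of order $\epsilon^{\nu/(1+\nu)}$. For the gradient norm, the analogous loss is avoided by recursive or accumulative regularization \cite{allenzhu,loz}, which Pelleriti et al.\ \cite{pelleriti} applied to convex H\"older smooth functions.

As for lower bounds, the exponent $2/(1+3\nu)$ for convex gradient complexity is classical \cite{ny,guzman}, as are the bounds of Jaggi \cite{jaggi} and Lan \cite{lan13} on linear minimizations. For unconstrained nonconvex problems, Carmon et al.\ \cite{carmon} proved that $\epsilon^{-2}$ gradients are needed when $\nu=1$, and Zhou et al.\ \cite{zhou} obtained $\epsilon^{-(1+\nu)/\nu}$ for every $\nu$. Li and Pan \cite{lipan} proved an $\epsilon^{-4}$ bound for Lipschitz weakly convex functions. Sharp lower bounds for linear minimization oracles were recently found in online learning \cite{aggarwal,sinha,weibel}, where the objective changes at every round.

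To treat convex and nonconvex problems together, we quantify the failure of convexity:
\begin{enumerate}[label=(A\arabic*),start=2,leftmargin=3em]
\item\label{A2} There are $\mu\in[\nu,1]$ and $\rho\ge0$ with
$h_i(y)\ge h_i(x)+\langle\nabla h_i(x),y-x\rangle-\rho\|y-x\|^{1+\mu}$
for all $x,y\in X$ and all $i$.
\end{enumerate}
This excludes no problem, since \ref{A1} implies \ref{A2} with $(\mu,\rho)=(\nu,M_\nu)$. Convexity is the case $\rho=0$. Weak convexity is the case $\mu=1$. It holds, for instance, when $h_i$ is the sum of $\|Qx-b\|_{1+\nu}^{1+\nu}$ and any function with Lipschitz gradient. The contributions of this paper are the following.
\begin{itemize}
\item We give a descent method whose costs for reaching $|\theta(x)|\le\epsilon$ are listed in Table \ref{tab} (Theorem \ref{thm:main}). There are no logarithmic factors, and the constants do not depend on $m$ or $n$. For convex problems with $\nu=1/3$, for example, the bound $\epsilon^{-3}$ of \cite{cty} becomes $\epsilon^{-1}$ evaluations and $\epsilon^{-2}$ subproblems.
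\item We obtain the same bounds, up to an additive term independent of $\epsilon$, with a method whose only input is the starting point (Theorem \ref{thm:free}). In particular, it need not know whether the problem is convex.
\item We prove that both bounds are optimal, for all $0<\nu\le\mu\le1$, among deterministic methods that evaluate only at feasible points (Theorem \ref{thm:lower}). The evaluation bound is optimal even without the feasibility restriction. Thus the one row of Table \ref{tab} that we do not improve cannot be improved in this model.
\end{itemize}

\begin{table}[H]
\centering\small
\caption{Exponents of $1/\epsilon$ in the cost of reaching $|\theta(x)|\le\epsilon$. The last two columns are proved here and are sharp.}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccc}
\toprule
Class of $H$ & Both costs in \cite{cty} & Evaluations & Subproblems\\
\midrule
Convex ($\rho=0$) & $\frac1\nu$ & $\frac{2}{1+3\nu}$ & $\frac{4}{1+3\nu}$\\
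Weakly convex ($\mu=1$) & $\frac{1+\nu}\nu$ & $\frac{4+4\nu}{1+3\nu}$ & $\frac{6+2\nu}{1+3\nu}$\\
Any $\mu\in[\nu,1]$ & $\frac{1+\nu}\nu$ & $\frac{1+\nu}\nu-\big(\frac1\nu-\frac1\mu\big)\frac{1+\nu}{1+3\nu}$ & $\frac{1+\nu}\nu-\big(\frac1\nu-\frac1\mu\big)\frac{1-\nu}{1+3\nu}$\\
Only \ref{A1} ($\mu=\nu$) & $\frac{1+\nu}\nu$ & $\frac{1+\nu}\nu$ & $\frac{1+\nu}\nu$\\
\bottomrule
\end{tabular}
\end{table}

The paper has the following structure. Section \ref{sec:prelim} fixes the cost model and introduces a family of contracted gap functions. Section \ref{sec:dep} analyzes a method that takes $\epsilon$ and $D$ as inputs, and Section \ref{sec:free} removes these inputs. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:concl} concludes.

\section{Notations and Preliminaries}\label{sec:prelim}

\subsection{Some notations and basic results}

All norms are Euclidean. We write $\langle m\rangle=\{1,\ldots,m\}$, $a_+=\max\{a,0\}$ and $e=(1,\ldots,1)^\top$. The relation $u\preceq v$ is componentwise inequality. Integrating \ref{A1} along a segment gives
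\begin{equation}\label{descent}
|h_i(y)-h_i(x)-\langle\nabla h_i(x),y-x\rangle|\le M_\nu\|y-x\|^{1+\nu},\qquad x,y\in X.
\end{equation}

We count two operations. An \emph{evaluation} returns $H$ and its Jacobian at one point. A \emph{subproblem} returns, for given $a_i\in\R^n$ and $b_i\in\R$, a solution of
\begin{equation}\label{sub}
\min_{u\in\R^n}\max_{i\in\langle m\rangle}\{g_i(u)+\langle a_i,u\rangle+b_i\}.
\end{equation}
The methods in \cite{afp23,cty} solve \eqref{sub} with $a_i=\nabla h_i(x)$ and $b_i=-g_i(x)-\langle a_i,x\rangle$. We also use other coefficients. In the examples of \cite{cty} this leads to linear programs of the same size, and for $m=1$ problem \eqref{sub} is the usual generalized linear minimization. Our methods also compute $O(1)$ values of $G$ per subproblem, all at points of $X$. Constants in $O(\cdot)$ depend only on $\nu$ and $\mu$, unless the problem is said to be fixed.

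The next lemma is the standard inner loop of sliding methods \cite{lanzhou}, in composite form.

\begin{lemma}\label{lem:cg}
Let $\Psi:X\to\R$ be convex and lower semicontinuous, $v^0\in X$, $L>0$, and let $K$ be a positive integer. For $t\ge0$ put
\begin{gather*}
s^t\in\mathop{\arg\min}_{u\in X}\{\Psi(u)+L\langle v^t-v^0,u\rangle\},\qquad
v^{t+1}=v^t+\tfrac2{t+2}(s^t-v^t),\\
\kappa_t=\Psi(v^t)-\Psi(s^t)+L\langle v^t-v^0,v^t-s^t\rangle .
\end{gather*}
Then $\kappa_t\le LD^2/K$ for some $t<8K$.
\end{lemma}

\begin{proof}
Let $\delta_t$ be the residual of $v^t$ for minimizing $\Psi+\frac L2\|\cdot-v^0\|^2$ over $X$. Convexity gives $0\le\delta_t\le\kappa_t$ and
\[
(t+2)\delta_{t+1}\le(t+2)\delta_t-2\kappa_t+\frac{2LD^2}{t+2}.
\]
Hence $(t+1)(t+2)\delta_{t+1}\le t(t+1)\delta_t+2LD^2$, and so $(t+1)\delta_t\le2LD^2$ for $t\ge1$. The same display gives $\kappa_t\le(t+1)\delta_t-(t+2)\delta_{t+1}+2LD^2/(t+2)$. Summing over $4K\le t<8K$ yields $\sum\kappa_t\le4LD^2$, which proves the claim.
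\end{proof}

We denote by ${\rm CG}(\Psi,v^0,L,K)$ the first $v^t$ with $\kappa_t\le LD^2/K$. This point $v$ satisfies
\begin{equation}\label{cgout}
\Psi(v)\le\Psi(u)+\frac L2\left(\|u-v^0\|^2-\|u-v\|^2-\|v-v^0\|^2\right)+\frac{LD^2}K,\qquad u\in X.
\end{equation}

\subsection{The gap function and its contractions}

The gap function of \cite{afp23} is
\[
\theta(x)=\min_{u\in X}\max_{i\in\langle m\rangle}\{g_i(u)-g_i(x)+\langle\nabla h_i(x),u-x\rangle\},\qquad x\in X,
\]
and $s(x)$ denotes a minimizer. By \cite[Lemma 3.1]{afp23}, $\theta$ is nonpositive and upper semicontinuous, and it vanishes exactly at the Pareto critical points. Computing $\theta(x)$ takes one evaluation and one subproblem.

\begin{definition}
For $x,u,z\in X$ and $r\in(0,1]$, write $z_r=x+r(z-x)$ and set
\begin{align*}
\Phi_{x,r}(u)&=\max_{i\in\langle m\rangle}\Big\{g_i(u)-g_i(x)+\frac{h_i(x+r(u-x))-h_i(x)}r\Big\},\\
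\Phi_{x,r}(u;z)&=\max_{i\in\langle m\rangle}\Big\{g_i(u)-g_i(x)+\frac{h_i(z_r)-h_i(x)}r+\langle\nabla h_i(z_r),u-z\rangle\Big\}.
\end{align*}
The \emph{contracted gap of radius $r$} is $\theta_r(x)=\min_{u\in X}\Phi_{x,r}(u)\le0$.
\end{definition}

For $m=1$, minimizing $\Phi_{x,r}$ is the contracting-point step of Doikov and Nesterov \cite{doikov}. At $r=1$ we recover the usual merit function for weak Pareto optimality (see \cite{tanabe23}),
\[
|\theta_1(x)|=\max_{u\in X}\min_{i\in\langle m\rangle}\{f_i(x)-f_i(u)\}.
\]
Note that the model $\Phi_{x,r}(\cdot\,;z)$ is convex even when $H$ is not.

\begin{lemma}\label{lem:model}
Suppose that {\rm\ref{A1}} and {\rm\ref{A2}} hold. For $x,u,z\in X$ and $r\in(0,1]$,
\begin{enumerate}
\item $-\rho r^\mu\|u-z\|^{1+\mu}\le\Phi_{x,r}(u)-\Phi_{x,r}(u;z)\le M_\nu r^\nu\|u-z\|^{1+\nu}$;
\item $-\rho r^\mu D^{1+\mu}\le\theta_r(x)-\theta(x)\le M_\nu r^\nu D^{1+\nu}$;
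\item $F(x+r(u-x))\preceq F(x)+r\Phi_{x,r}(u)e$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply \ref{A2} and \eqref{descent} to $z_r$ and $x+r(u-x)$, and divide by $r$. Item (ii) follows from (i) with $z=x$, because $\theta(x)=\min_u\Phi_{x,r}(u;x)$. Item (iii) follows from the convexity of the $g_i$.
\end{proof}

Our method rests on the following inequality. It says that two consecutive steps of radius $r$ cannot gain more than the best step of radius $2r$. No convexity of $H$ is needed.

\begin{lemma}\label{lem:two}
Let $r\in(0,1/2]$, $x,u,u'\in X$ and $x^+=x+r(u-x)$. Then
\[
\Phi_{x,r}(u)+\Phi_{x^+,r}(u')\ge2\theta_{2r}(x).
\]
\end{lemma}

\begin{proof}
Let $w=\frac r2x+\frac{1-r}2u+\frac12u'\in X$. Then $x^{++}:=x^++r(u'-x^+)=x+2r(w-x)$. By convexity, and since $g_i(x^+)\le(1-r)g_i(x)+rg_i(u)$,
\begin{align*}
2(g_i(w)-g_i(x))&\le(r-2)g_i(x)+(1-r)g_i(u)+g_i(u')\\
&\le[g_i(u)-g_i(x)]+[g_i(u')-g_i(x^+)].
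\end{align*}
Moreover,
\[
2\,\frac{h_i(x^{++})-h_i(x)}{2r}=\frac{h_i(x^+)-h_i(x)}r+\frac{h_i(x^{++})-h_i(x^+)}r .
\]
Adding these and maximizing over $i$ gives $2\Phi_{x,2r}(w)\le\Phi_{x,r}(u)+\Phi_{x^+,r}(u')$.
\end{proof}

\section{A parameter-dependent multiobjective contracting conditional gradient method}\label{sec:dep}

The method of this section uses the accuracy $\epsilon$ and the diameter bound $D$, but none of $\nu,M_\nu,\mu,\rho$. Its basic operation is the approximate minimization of $\Phi_{x,r}$. For this we use a variant of universal sliding \cite{nesterov,ouyang} whose stopping test is eventually passed whether or not $H$ is convex. Put $A_k=k(k+1)/2$ and $\gamma_k=2/(k+1)$, and define
\[
p_1=\frac2{1+3\nu},\qquad p_2=\frac4{1+3\nu}.
\]
Observe that $\nu p_1<\nu p_2\le1$.

\begin{algorithm}[H]
\caption{${\rm Slide}(x,r,\eta)$}\label{alg:slide}
\begin{algorithmic}[1]
\Require $x\in X$, $r\in(0,1]$, $\eta>0$. Write $\Phi=\Phi_{x,r}$.
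\For{$K=1,2,4,\ldots$}
\State Set $L=\eta A_K/(2D^2)$ and $y^0=u^0=x$.
\For{$k=1,\ldots,K$}
\State $z^k=(1-\gamma_k)y^{k-1}+\gamma_ku^{k-1}$.
\State $u^k={\rm CG}(k\Phi(\cdot\,;z^k),u^{k-1},L,K)$.
\State $y^k=(1-\gamma_k)y^{k-1}+\gamma_ku^k$.
\State $E_k=A_k\big(\Phi(y^k)-\Phi(y^k;z^k)\big)-\frac L2\|u^k-u^{k-1}\|^2$.
\EndFor
\State \textbf{if} $E_1+\cdots+E_K\le LD^2/2$ \textbf{then return} $y^K$.
\EndFor
\end{algorithmic}
\end{algorithm}

After division by $k$, each minimization inside ${\rm CG}$ has the form \eqref{sub}. All points at which $H$ is evaluated lie in $X$.

\begin{proposition}\label{prop:slide}
Suppose that {\rm\ref{A1}} and {\rm\ref{A2}} hold, and let $\bar K=2\max\{1,(16M_\nu r^\nu D^{1+\nu}/\eta)^{p_1}\}$. Then
\begin{enumerate}
\item Algorithm {\rm\ref{alg:slide}} stops after at most $4\bar K$ evaluations and $11\bar K^2$ subproblems;
\item its output $y$ satisfies $\Phi_{x,r}(y)\le\theta_r(x)+\eta+2\rho r^\mu D^{1+\mu}$.
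\end{enumerate}
\end{proposition}

\begin{proof}
We begin with (i). Suppose that $K^{(1+3\nu)/2}\ge16M_\nu r^\nu D^{1+\nu}/\eta$. Put $d=\|u^k-u^{k-1}\|$ and $d_0=D/\sqrt K$. We have
\[
\|y^k-z^k\|=\gamma_kd,\qquad A_k\gamma_k^{1+\nu}\le2K^{1-\nu},\qquad d^{1+\nu}\le d_0^{\nu-1}(d^2+d_0^2),
\]
and also
\[
2K^{1-\nu}M_\nu r^\nu d_0^{\nu-1}=2M_\nu r^\nu D^{\nu-1}K^{3(1-\nu)/2}\le\frac{\eta K^2}{8D^2}\le\frac L2 .
\]
Lemma \ref{lem:model}(i) therefore gives $E_k\le Ld_0^2/2$ for every $k$, and the test is passed. So the last value of $K$ is at most $\bar K$. By Lemma \ref{lem:cg}, a pass with parameter $K$ takes at most $2K$ evaluations and $8K^2$ subproblems. Summing over powers of two proves (i).

For (ii), fix $u\in X$ and put $\varrho=\rho r^\mu D^{1+\mu}$. Since $A_k\gamma_k=k$ and the model is convex,
\[
A_k\Phi(y^k;z^k)\le A_{k-1}\Phi(y^{k-1};z^k)+k\Phi(u^k;z^k).
\]
Now $\|y^{k-1}-z^k\|\le\gamma_kD$ and $A_{k-1}\gamma_k^{1+\mu}\le k$. Hence Lemma \ref{lem:model}(i) yields
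\[
A_{k-1}\Phi(y^{k-1};z^k)\le A_{k-1}\Phi(y^{k-1})+k\varrho,\qquad \Phi(u;z^k)\le\Phi(u)+\varrho .
\]
Combining these inequalities with \eqref{cgout}, we get
\[
A_k\Phi(y^k)\le A_{k-1}\Phi(y^{k-1})+k(\Phi(u)+2\varrho)+\frac L2\big(\|u-u^{k-1}\|^2-\|u-u^k\|^2\big)+\frac{LD^2}K+E_k .
\]
Summing over $k$ and using the stopping test gives $A_K(\Phi(y^K)-\Phi(u)-2\varrho)\le2LD^2=\eta A_K$.
\end{proof}

The main method takes a step when the gain per unit radius exceeds a threshold. Otherwise it halves the radius and raises the threshold slightly. The thresholds and accuracies are
\[
\tau_\ell=\frac{\ell+1}{\ell+2}\cdot\frac\epsilon2,\qquad \eta_\ell=\frac{\epsilon}{4(\ell+2)(\ell+3)},\qquad \ell\ge0,
\]
so that $\epsilon/4\le\tau_\ell<\epsilon/2$ and $\tau_{\ell+1}=\tau_\ell+2\eta_\ell$. As in \cite{allenzhu,loz}, the successive problems are increasingly local and have summable cost. Here the localization comes from Lemma \ref{lem:two} rather than from regularization. That lemma also shows that two successful steps right after a halving reveal nonconvexity. In that event we start a new phase with a smaller initial radius.

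\begin{algorithm}[H]
\caption{}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0\in X$, $\epsilon>0$, $D$. Set the phase, level and counter to $(j,\ell,c)=(0,0,0)$.
\For{$k=0,1,\ldots$}
\State \textbf{if} $|\theta(x^k)|\le\epsilon$ \textbf{then return} $x^k$.
\State Set $r_k=2^{-j-\ell}$ and $v^k={\rm Slide}(x^k,r_k,\eta_\ell)$.
\If{$\Phi_{x^k,r_k}(v^k)<-\tau_\ell$}\quad/* \texttt{Serious step} */
\State Set $x^{k+1}=x^k+r_k(v^k-x^k)$ and $c\leftarrow c+1$.
\State \textbf{if} $\ell\ge1$ and $c=2$ \textbf{then} $(j,\ell,c)\leftarrow(j+1,0,0)$.
\Else\quad/* \texttt{Null step} */
\State Set $x^{k+1}=x^k$ and $(\ell,c)\leftarrow(\ell+1,0)$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

By Lemma \ref{lem:model}(iii), every serious step satisfies
\begin{equation}\label{decrease}
F(x^{k+1})\preceq F(x^k)-\tfrac14\epsilon r_k\,e .
\end{equation}
Thus all objectives are nonincreasing along $\{x^k\}$. Let $\Delta$ be any upper bound on $|\theta_1(x^0)|$; the quantity $f_0^{\max}-f^{\inf}$ of \cite{cty} is one. Define
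\[
\cM=\max\Big\{1,\frac{M_\nu D^{1+\nu}}\epsilon\Big\},\quad
\cR=\max\Big\{1,\frac{\rho D^{1+\mu}}\epsilon\Big\},\quad
\cB=\max\Big\{1,\min\Big\{\frac\Delta\epsilon,\cR\Big\}\Big\},
\]
and
\begin{equation}\label{Tp}
T(p)=\cB\,\cR^{\frac{1-\nu p}\mu}\cM^p .
\end{equation}
The next lemma bounds the radii, the number of phases and the total length of the serious steps.

\begin{lemma}\label{lem:count}
Suppose that {\rm\ref{A1}} and {\rm\ref{A2}} hold. In Algorithm {\rm\ref{alg:main}},
\begin{enumerate}
\item every radius satisfies $\cM r_k^\nu\ge1/16$;
\item the phase never exceeds an integer $j_*$ with $2^{j_*}=O(\cR^{1/\mu})$;
\item the sum of $r_k$ over all serious steps is at most $13\cB$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a null step. Proposition \ref{prop:slide}(ii) holds for every valid pair $(\mu,\rho)$, and in particular for $(\nu,M_\nu)$. Together with Lemma \ref{lem:model}(ii) and $\theta(x^k)<-\epsilon$, it gives
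\[
-\frac\epsilon2<\Phi_{x^k,r_k}(v^k)\le\theta(x^k)+\eta_\ell+3M_\nu r_k^\nu D^{1+\nu}<-\frac{23}{24}\epsilon+3\epsilon\cM r_k^\nu .
\]
Hence $\cM r_k^\nu>1/8$ at null steps. Every radius is either $1$ or half the radius of an earlier null step. For the first radius of phase $j+1$, that step is the null step at level $0$ of phase $j$. This proves (i).

For (ii), let $j_*$ be the least integer $j\ge0$ such that
\[
2\rho D^{1+\mu}2^{-(j+\ell)\mu}\le\eta_\ell\qquad\text{for all }\ell\ge0 .
\]
Since $(\ell+2)(\ell+3)2^{-\ell\mu}$ is bounded, $2^{j_*}=O(\cR^{1/\mu})$. Suppose that in phase $j_*$ a null step occurs at a point $x$, at level $\ell$ and radius $2r$. By Proposition \ref{prop:slide}(ii),
\[
\theta_{2r}(x)\ge-\tau_\ell-2\eta_\ell=-\tau_{\ell+1}.
\]
Level $\ell+1$ starts at $x$ with radius $r$. If its first two steps were serious, their two values of $\Phi$ would have sum less than $-2\tau_{\ell+1}\le2\theta_{2r}(x)$. This contradicts Lemma \ref{lem:two}. Hence phase $j_*+1$ is never entered.

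For (iii), we first show that $|\theta_1(x^1)|\le3\epsilon\cB$. If step $0$ is null, then $x^1=x^0$ and $\theta_1(x^1)\ge-\tau_0-\eta_0-2\rho D^{1+\mu}$. If it is serious, then $x^1=v^0$, and $\Phi_{x^0,1}(u)\le\Phi_{x^0,1}(x^1)+\Phi_{x^1,1}(u)$ for all $u\in X$. Therefore
\[
\theta_1(x^1)\ge\theta_1(x^0)-\Phi_{x^0,1}(x^1)\ge-\eta_0-2\rho D^{1+\mu}.
\]
In both cases $|\theta_1(x^1)|\le3\epsilon\cR$. Also $|\theta_1(x^1)|\le\Delta$, because $F(x^1)\preceq F(x^0)$. So $|\theta_1(x^1)|\le3\epsilon\cB$. By \eqref{decrease}, the radii of the serious steps with $k\ge1$ sum to at most $4|\theta_1(x^1)|/\epsilon\le12\cB$. Adding $r_0=1$ proves (iii).
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that {\rm\ref{A1}} and {\rm\ref{A2}} hold. Algorithm {\rm\ref{alg:main}} returns $x\in X$ with $F(x)\preceq F(x^0)$ and $|\theta(x)|\le\epsilon$ after $O(T(p_1))$ evaluations and $O(T(p_2))$ subproblems.
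\end{theorem}

\begin{proof}
Take $p=p_1$ for evaluations and $p=p_2$ for subproblems. By Proposition \ref{prop:slide}(i) and Lemma \ref{lem:count}(i), a step of level $\ell$ and radius $r_k$ costs at most a constant times its \emph{weight} $(\cM r_k^\nu(\ell+1)^2)^p$. Every weight is at least $16^{-p}$. A bound on the total weight therefore also proves termination. We split the steps into two groups.

\emph{Case 1: serious steps at level $0$.} Here $r_k\ge2^{-j_*}$. Since $\nu p\le1$, Lemma \ref{lem:count} gives
\[
\sum\cM^pr_k^{\nu p}\le\cM^p\,2^{j_*(1-\nu p)}\sum r_k=O(T(p)).
\]

\emph{Case 2: all other steps.} There are at most two of these for each pair $(j,\ell)$. Their total weight is at most
\[
2\cM^p\sum_{j\ge0}\sum_{\ell\ge0}2^{-(j+\ell)\nu p}(\ell+1)^{2p}=O(\cM^p).
\]
The final stopping test adds one evaluation and one subproblem.
\end{proof}

\begin{remark}\normalfont
For convex $H$ we have $\cB=\cR=1$, so $T(p)=\cM^p$. Under \ref{A1} alone we may take $(\mu,\rho)=(\nu,M_\nu)$, so $T(p)=\cB\cM^{1/\nu}$. For $\epsilon\le\Delta$ this is at most $(\Delta/\epsilon)\cM^{1/\nu}$, the nonconvex bound of \cite{cty}. For a fixed problem with $\rho>0$, the exponent of $1/\epsilon$ in $T(p)$ is
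\[
1+\frac{1-\nu p}\mu+p=\frac{1+\nu}\nu-\Big(\frac1\nu-\frac1\mu\Big)(1-\nu p).
\]
For both $p_1$ and $p_2$, this is strictly below $(1+\nu)/\nu$ whenever $\mu>\nu$.
\end{remark}

\section{A parameter-free multiobjective contracting conditional gradient method}\label{sec:free}

We now dispense with $\epsilon$ and $D$. The target accuracy is halved after each completed run. The diameter estimate is doubled whenever a subproblem returns a point too far from $x^0$.

\begin{algorithm}[H]
\caption{}\label{alg:free}
\begin{algorithmic}[1]
\Require $x^0\in X$. If $\theta(x^0)=0$, return $x^0$.
\State Set $\hat x^0=x^0$, $\epsilon_0=|\theta(x^0)|/2$ and $d_0=\|s(x^0)-x^0\|$.
\For{$t=0,1,\ldots$}
\State Run Algorithm \ref{alg:main} with inputs $(\hat x^t,\epsilon_t,2d_t)$.
\State Abort the run as soon as a subproblem returns $s$ with $\|s-x^0\|>d_t$.
\If{the run is aborted}
\State Set $(\hat x^{t+1},\epsilon_{t+1},d_{t+1})=(\hat x^t,\epsilon_t,2d_t)$.
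\Else
\State Let $\hat x^{t+1}$ be its output and set $(\epsilon_{t+1},d_{t+1})=(\epsilon_t/2,d_t)$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

If $\theta(x^0)\ne0$, then $d_0>0$, and we put $t_0=\big(\log_2\big(|\theta(x^0)|/(M_\nu d_0^{1+\nu})\big)\big)_+$.

\begin{theorem}\label{thm:free}
Suppose that {\rm\ref{A1}} and {\rm\ref{A2}} hold, and let $\{\hat x^t\}$ be generated by Algorithm {\rm\ref{alg:free}}. Then
\begin{enumerate}
\item for every $\epsilon\in(0,|\theta(x^0)|)$, after $O(T(p_1)+t_0)$ evaluations and $O(T(p_2)+t_0)$ subproblems, the current point $\hat x^t$ and all later ones satisfy $|\theta(\hat x^t)|\le\epsilon$;
\item $F(\hat x^{t+1})\preceq F(\hat x^t)$ for all $t$, and every limit point of $\{\hat x^t\}$ is Pareto critical.
\end{enumerate}
\end{theorem}

\begin{proof}
Add to each $g_i$ the indicator function of the ball with center $x^0$ and radius $d_t$. The restricted problem has a domain of diameter at most $2d_t$. This domain contains $\hat x^t$, which is a convex combination of $x^0$ and earlier subproblem solutions lying in the ball. A solution of \eqref{sub} that lies in the ball also solves the restricted subproblem. Thus, until it ends or is aborted, run $t$ is a run of Algorithm \ref{alg:main} on the restricted problem, and Theorem \ref{thm:main} bounds its cost. Since $F(\hat x^t)\preceq F(x^0)$, the bound $\Delta$ remains valid. The subproblems actually solved are unrestricted, so a completed run certifies $|\theta(\hat x^{t+1})|\le\epsilon_t$ for the original problem.

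A run can be aborted only when $d_t<D$. Hence $d_t\le2D$ for all $t$, and only finitely many runs are aborted. Let $\bar t$ be the first completed run with $\epsilon_t\le\epsilon$. Then $\epsilon_t>\epsilon/2$ for $t\le\bar t$. The numbers $\xi_t=M_\nu(2d_t)^{1+\nu}/\epsilon_t$ satisfy $\xi_{t+1}\ge2\xi_t$ and $\xi_{\bar t}\le32\cM$.

At most $t_0$ runs have $\xi_t\le1$. Each of them costs $O(1)$, by Theorem \ref{thm:main} with $(\mu,\rho)=(\nu,M_\nu)$. For any other run $t\le\bar t$, the quantities $\cR$ and $\cB$ of the restricted problem are at most $32$ times those of the original problem. Such a run costs $O(\cB\cR^{(1-\nu p)/\mu}\xi_t^p)$, where $p=p_1$ or $p_2$. Summing this geometric series proves (i). Item (ii) follows from \eqref{decrease}, from (i) and from the upper semicontinuity of $\theta$.
\end{proof}

For convex problems, we can restate the result in the form of \cite[Theorem 4.7]{cty}, where the rate is $k^{-\nu}$.

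\begin{corollary}
Suppose that {\rm\ref{A1}} holds and $H$ is convex. For all sufficiently large $k$, the current point $\hat x$ of Algorithm {\rm\ref{alg:free}} after $k$ evaluations satisfies
\[
\max_{x^*\in X}\min_{i\in\langle m\rangle}\{f_i(\hat x)-f_i(x^*)\}\le|\theta(\hat x)|=O\big(M_\nu D^{1+\nu}k^{-\frac{1+3\nu}2}\big).
\]
If $k$ counts subproblems instead, the same holds with $k^{-(1+3\nu)/4}$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:model}(ii) with $r=1$ and Theorem \ref{thm:free}(i), both with $\rho=0$.
\end{proof}

\section{Lower complexity bounds}\label{sec:lower}

Fix $n,m,\epsilon$ and the parameters $\nu,M_\nu,\mu,\rho,D,\Delta$. An \emph{instance} is a problem \eqref{mop} with these parameters, together with a point $x^0\in X$ such that $|\theta_1(x^0)|\le\Delta$. A \emph{method} is a deterministic algorithm that knows $x^0$ and all the parameters, and accesses the instance through evaluations and subproblems. On every instance, and whichever minimizers the subproblems return, it must output $x\in X$ with $|\theta(x)|\le\epsilon$. A method is \emph{feasible} if it always evaluates the objectives only at points of $X$. The methods of \cite{cty} and of this paper are feasible.

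\begin{theorem}\label{thm:lower}
Let $0<\nu\le\mu\le1$. There are $C_0,c_0>0$, depending only on $\nu$ and $\mu$, with the following property. If $\cM\ge\max\{C_0,\cR\}$ and $\Delta\ge C_0\epsilon$, then for every $m\ge1$ and all sufficiently large $n$:
\begin{enumerate}
\item every method makes at least $c_0T(p_1)$ evaluations on some instance, however many subproblems it solves;
\item every feasible method solves at least $c_0T(p_2)$ subproblems on some instance, however many evaluations it makes.
\end{enumerate}
\end{theorem}

\begin{remark}\normalfont
The case $\rho=0$ is included. For $\rho>0$, the condition $\cR\le\cM$ can be met by decreasing $\rho$, which only shrinks the class of instances. Hence all the exponents in the last two columns of Table \ref{tab} are sharp. Item (ii) is consistent with \cite{zhao}, whose method is not feasible.
\end{remark}

The proof uses several known devices: Nemirovski's maximum function \cite{ny}, its smoothing by infimal convolution \cite{guzman}, chains of coordinates hidden by an adaptively chosen rotation \cite{ny,carmon}, and the fact that sparse points of a simplex have large norm \cite{jaggi,lan13}. We link $N$ convex blocks by nonconvex gates. Each block takes $K$ evaluations to cross, and for a feasible method each of these advances takes $K$ subproblems. Below, $C$ denotes constants depending only on $\mu$.

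\subsection{The gates}

Let $N=2^{\ell+1}-1$ for an integer $\ell\ge0$, and let $\Omega=\{\omega\in\R^N_+:\|\omega\|\le1\}$.

\begin{lemma}\label{lem:gate}
There are $C_1\ge1$ depending only on $\mu$, a vector $\sigma\in[1,\infty)^N$, and $C^1$ functions $\psi:\R^N\to[-C_1N,0]$ and $P_1,\ldots,P_N:\R^N\to[0,1]$ with the following properties. For all $\omega\in\Omega$ and $x,y\in\R^N$, writing $\psi_\omega=\psi+10\sum_t\omega_t\sigma_tP_t$, we have:
\begin{enumerate}
\item $\|\sigma\|\le C_1N^{1/(1+\mu)}$, and if $N=1$, then $\sigma_1=1$, $\psi=0$ and $P_1=1$;
\item $\|\nabla\psi_\omega(x)-\nabla\psi_\omega(y)\|\le C_1\min\{\|x-y\|,\|x-y\|^\mu\}$ and $\|\nabla\psi_\omega(x)-\nabla\psi(x)\|\le C_1$;
\item $\partial_t\psi_\omega(x)\le0$, with equality if $x_t\notin(1,2\sigma_t)$;
\item $P_{t+1}(x)=0$ if $t<N$ and $x_t\le1$;
\item if $x_N\le1$, then $\|\nabla\psi_\omega(x)\|\ge1$ or $10\sigma_tP_t(x)-2-x_t>0$ for some $t$.
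\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(\tau)$ equal $0$ for $\tau\le1$, $\sin^2(\pi(\tau-1)/2)$ for $\tau\in[1,2]$, and $1$ for $\tau\ge2$. Its derivative $\chi'=\pi\sqrt{\chi(1-\chi)}$ is bounded and Lipschitz.

\emph{Case 1: $\mu=1$.} Take $\sigma_t=1$, $P_1=1$, $P_{t+1}=\chi(x_t)$ and $\psi=-10\sum_{t<N}\chi(x_t)$. Then
\[
\psi_\omega=10\omega_1-10\sum_{t<N}(1-\omega_{t+1})\chi(x_t),
\]
which gives (i)--(iv). The first $t$ with $x_t\le2$ has $P_t(x)=1$, which gives (v).

\emph{Case 2: $\mu<1$.} The H\"older constant of the preceding sum now grows with $N$, so we use gates of many sizes, arranged in a binary tree. Let $\cT_0$ be a single leaf. The root of $\cT_\ell$ has a leaf as its right child. Its left child is an internal node whose two subtrees are copies of $\cT_{\ell-1}$. These two new internal nodes have \emph{level} $\ell$. Along any downward path, the levels are nonincreasing and each occurs at most twice.

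The tree $\cT_\ell$ has $N$ leaves, which we number from left to right. We number the internal nodes $1,\ldots,N-1$ so that node $t$ is the lowest common ancestor of leaves $t$ and $t+1$. Put $\sigma_t=2^{\ell_t/(1+\mu)}$, where $\ell_t$ is the level of node $t$, and put $\sigma_N=1$. There are $2^{\ell-\ell'+1}$ nodes of level $\ell'$. Since $0<\mu<1$, geometric summation gives
\begin{equation}\label{sizes}
\sum_t\sigma_t\le C2^\ell,\qquad \sum_t\sigma_t^2\le C2^{2\ell/(1+\mu)} .
\end{equation}
For $t<N$, leaf $t$ is the rightmost leaf of the left subtree of node $t$. By construction, all its ancestors have level at least $\ell_t-1$. Hence
\begin{equation}\label{anc}
\sigma_t\le2\sigma_i\quad\text{whenever leaf $t$ lies below node $i$.}
\end{equation}

Consider a random walk down from the root that turns right at node $i$ with probability $\chi_i=\chi(x_i/\sigma_i)$. Let $P_t(x)$ be the probability of ending at leaf $t$, and $Q_i(x)$ the probability of visiting node $i$. Define
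\[
\psi=-21\sum_tP_t\sum_{i<t}\sigma_i .
\]
Then (i) and the bounds on $\psi$ follow from \eqref{sizes}. Item (iv) holds because leaf $t+1$ lies in the right subtree of node $t$.

The function $\psi_\omega$ is the expectation of the leaf values $V_t=10\omega_t\sigma_t-21\sum_{i<t}\sigma_i$. Let $W_i$, $W_i^-$ and $W_i^+$ be the expectations for walks started at node $i$, at its left child and at its right child. Put $d_i=W_i^--W_i^+$. If leaves $t\le i<t'$ lie below node $i$, then \eqref{anc}, and \eqref{sizes} applied to $\cT_{\ell_i}$, give $\sigma_i\le V_t-V_{t'}\le C\sigma_i^{1+\mu}$. Consequently
\begin{equation}\label{partial}
\sigma_i\le d_i\le C\sigma_i^{1+\mu},\qquad \partial_i\psi_\omega=-Q_i\,\chi'(x_i/\sigma_i)\,d_i/\sigma_i .
\end{equation}
Since $\psi_\omega$ does not depend on $x_N$, this proves (iii).

For (ii), we use the recursion
\[
\nabla W_i=(1-\chi_i)\nabla W_i^-+\chi_i\nabla W_i^+-d_i\nabla\chi_i .
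\]
The last term has norm at most $C\sigma_i^\mu$. Summing these bounds along downward paths shows that $\nabla W_i$, $\nabla W_i^\pm$ and $\nabla d_i$ have norm at most $C\sigma_i^\mu$. It follows that $d_i\nabla\chi_i$ is Lipschitz with constant $C\sigma_i^{\mu-1}$. With $\lambda=\|x-y\|$, the recursion now gives
\[
\|\nabla W_i(x)-\nabla W_i(y)\|\le\max_\pm\|\nabla W_i^\pm(x)-\nabla W_i^\pm(y)\|+C\min\{\sigma_i^\mu,\lambda\sigma_i^{\mu-1}\}.
\]
Along a downward path, the last terms sum to at most $C\lambda$. Splitting the sum at $\sigma_i=\lambda$ shows that it is also at most $C\lambda^\mu$. This proves the first part of (ii). Next, $\psi_\omega-\psi$ is the expectation of the leaf values $10\omega_t\sigma_t$. The derivative formula in \eqref{partial} applies to these values too. Together with \eqref{anc}, it gives
\[
\|\nabla\psi_\omega-\nabla\psi\|^2\le C\sum_i\max_{t\text{ below }i}\frac{\omega_t^2\sigma_t^2}{\sigma_i^2}\le C\sum_t\omega_t^2\sum_{i\text{ above }t}\frac{\sigma_t^2}{\sigma_i^2}\le C .
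\]

For (v), follow a most likely branch at each node, from the root to a leaf $t$. Let $\beta_i\le1/2$ be the probability of the other branch at node $i$ of this path. We have $x_t\le2\sigma_t$, since either $t=N$ or the path turns left at node $t$. If $P_t\ge1/2$, then $10\sigma_tP_t-2-x_t\ge3\sigma_t-2>0$. Otherwise, let $S$ be the set of nodes on the path with $Q_i\ge1/2$. Telescoping gives $\sum_{i\in S}Q_i\beta_i>1/2$. Also $\chi'(x_i/\sigma_i)^2=\pi^2\beta_i(1-\beta_i)\ge4\beta_i$. By \eqref{partial},
\[
\|\nabla\psi_\omega\|^2\ge4\sum_{i\in S}Q_i^2\beta_i\ge2\sum_{i\in S}Q_i\beta_i>1.\qedhere
\]
\end{proof}

\subsection{The hard function}

Fix an integer $K\ge1$ and write $I_j=\{(j-1)K+1,\ldots,jK\}$. Let $\E$ be the Euclidean space of triples $v=(x,z,w)$ with $x\in\R^N$, $z\in\R^{NK}$ and $w=(w_0,\ldots,w_{NK^2+1})$. For $t\in\langle N\rangle$, define
\[
\phi_t(v)=\max\Big\{-x_t,\ \max_{j\in I_t}\Big[\frac{tK+1-j}K+\sqrt K\big(\|w_{I_j}\|-z_j\big)\Big]\Big\}.
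\]
Each of the $K+1$ pieces of $\phi_t$ is convex and $\sqrt{2K}$-Lipschitz. Different $\phi_t$ depend on disjoint groups of variables, so $\sum_t\omega_t\phi_t$ is also $\sqrt{2K}$-Lipschitz for $\omega\in\Omega$. Put $\delta=1/(8C_1K^2)$ and
\begin{gather*}
\Gamma_t(v)=10\sigma_tP_t(x)-2+\phi_t(v),\qquad \varphi(v)=\psi(x)+\max_{\omega\in\Omega}\langle\omega,\Gamma(v)\rangle,\\
h(v)=\min_{y\in\E}\Big\{\varphi(y)+\frac{\|y-v\|^2}{2\delta}\Big\}.
\end{gather*}
The function $h$ does not depend on $w_0$ or $w_{NK^2+1}$, and it is even in each $w_q$.

The min--max problem defining $h(v)$ is strongly convex in $y$, by Lemma \ref{lem:gate}(ii), and affine in $\omega$ on the compact convex set $\Omega$. It therefore has a saddle point $(\bar v,\omega)$, where $\bar v=(\bar x,\bar z,\bar w)$. The optimality conditions read
\begin{gather}
\zeta:=\frac{v-\bar v}\delta=(\nabla\psi_\omega(\bar x),0,0)+\sum_t\omega_t\zeta^t,\qquad\zeta^t\in\partial\phi_t(\bar v),\label{zeta}\\
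\omega_t=0\ \text{ if }\Gamma_t(\bar v)<0,\qquad \|\omega\|=1\ \text{ if }\max_t\Gamma_t(\bar v)>0.\label{omega}
\end{gather}

\begin{lemma}\label{lem:reg}
The function $h$ is continuously differentiable, $\nabla h(v)=\zeta$, and $h(0)-\inf h\le CN$. For $v,v'\in\E$ and $\lambda=\|v-v'\|$,
\begin{enumerate}
\item $h(v')\ge h(v)+\langle\nabla h(v),v'-v\rangle-4C_1\lambda^{1+\mu}$, and $h$ is convex if $N=1$;
\item $\|\nabla h(v)-\nabla h(v')\|\le C\big(K^{(1+3\nu)/2}\lambda^\nu+\lambda^\mu\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bound the maximum in $\varphi(y)$ from below by its value at $\omega$. By \eqref{zeta} and Lemma \ref{lem:gate}(ii),
\begin{equation}\label{subgrad}
\varphi(y)\ge\varphi(\bar v)+\langle\zeta,y-\bar v\rangle-C_1\min\{\|y-\bar v\|^2,\|y-\bar v\|^{1+\mu}\}.
\end{equation}
The last term can be dropped if $N=1$. Let $\bar v'$ and $\zeta'$ correspond to $v'$. Applying \eqref{subgrad} in both directions gives $\langle\zeta-\zeta',\bar v-\bar v'\rangle\ge-2C_1\|\bar v-\bar v'\|^2$. Since $v-v'=\bar v-\bar v'+\delta(\zeta-\zeta')$ and $2C_1\delta\le1/2$, we obtain
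\[
\|\bar v-\bar v'\|\le2\lambda,\qquad\|\zeta-\zeta'\|\le3\lambda/\delta .
\]
Now we have
\[
-4C_1\lambda^{1+\mu}\le h(v')-h(v)-\langle\zeta,v'-v\rangle\le\frac{\lambda^2}{2\delta}.
\]
The left inequality follows from \eqref{subgrad} at $y=\bar v'$ and the convexity of $\|\cdot\|^2$. The right one follows by taking $y=\bar v$ in the definition of $h(v')$. Hence $\nabla h(v)=\zeta$, and (i) holds.

By \eqref{zeta} and Lemma \ref{lem:gate}(ii), $\zeta$ is within $C\sqrt K$ of $(\nabla\psi(\bar x),0,0)$. Therefore
\[
\|\zeta-\zeta'\|\le C\min\{K^2\lambda,\sqrt K+\lambda^\mu\}\le C(K^2\lambda)^\nu K^{(1-\nu)/2}+C\lambda^\mu,
\]
which is (ii). Finally, $h\ge\inf\psi\ge-C_1N$ and $h(0)\le\varphi(0)\le10\|\sigma\|\le CN$.
\end{proof}

For $0\le q\le NK^2$, let $\E_q$ be the subspace spanned by the coordinates
\[
w_{q'}\ \text{ with }q'\le q,\qquad z_j\ \text{ with }(j-1)K<q,\qquad x_t\ \text{ with }tK^2<q .
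\]
For $j\in\langle NK\rangle$, we say that $v$ is \emph{of stage $j$} if $v\in\E_{jK}$ and $z_j\le\|w_{I_j}\|$. The next lemma shows that such a point reveals no later coordinates and is far from stationary.

\begin{lemma}\label{lem:chain}
Let $v$ be of stage $j$ and let $R\ge10\|\sigma\|$. Then
\begin{enumerate}
\item $\nabla h(v)\in\E_{jK}$;
\item there is $u=(x^u,z^u,0)\succeq0$ with $\max\{\|x^u\|,\|z^u\|,\sqrt K\max_{j'}z^u_{j'}\}\le2R$ and $\langle\nabla h(v),u-v\rangle\le-R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=\lceil j/K\rceil$ and $t'\ge t$, so that $x_{t'}=0$. Lemma \ref{lem:gate}(ii)--(iii) gives $|\partial_{t'}\psi_\omega(\bar x)|\le C_1|\bar x_{t'}|$. By \eqref{zeta}, $|\bar x_{t'}|\le\delta(C_1|\bar x_{t'}|+\sqrt{2K})$, and so $|\bar x_{t'}|\le1$. Hence
\[
\partial_{t'}\psi_\omega(\bar x)=0\ \text{ for }t'\ge t,\qquad P_{t'}(\bar x)=0\ \text{ for }t'>t .
\]
It follows from \eqref{zeta} that, for $t'\ge t$, the variables of $\phi_{t'}$ move by at most $\delta\sqrt{2K}$ in norm between $v$ and $\bar v$. Each piece of $\phi_{t'}$ thus changes by at most $2K\delta\le1/(4K)$.

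For $t'>t$ we have $\phi_{t'}(v)=1$, so $\Gamma_{t'}(\bar v)<0$ and $\omega_{t'}=0$. In $\phi_t(v)$, piece $j$ exceeds $-x_t$ and every piece $j'>j$ by at least $1/K$. These pieces are therefore inactive near $\bar v$. Now \eqref{zeta} proves (i).

For (ii), put $b=-\nabla\psi_\omega(\bar x)\succeq0$. We showed that $\bar x_N\le1$. By Lemma \ref{lem:gate}(v) and \eqref{omega}, either $\|b\|\ge1$ or $\|\omega\|=1$. In both cases $\|b+\omega\|\ge1$. Let $a=(b+\omega)/\|b+\omega\|$ and, for every $t\in\langle N\rangle$, set
\[
x^u_t=10\sigma_t+Ra_t,\qquad z^u_{j'}=x^u_t/\sqrt K\quad(j'\in I_t).
\]
The required bounds on $u$ hold, and $\phi_t(u)=1-x^u_t$. If $b_t>0$, then $\bar x_t<2\sigma_t$, so $x_t^u-\bar x_t\ge Ra_t$. If $\omega_t>0$, then $\phi_t(\bar v)\ge2-10\sigma_t$ by \eqref{omega}, so $\phi_t(u)-\phi_t(\bar v)\le-Ra_t$. Since $\langle\zeta,\bar v-v\rangle\le0$,
\[
\langle\zeta,u-v\rangle\le\langle\zeta,u-\bar v\rangle\le-\langle b,x^u-\bar x\rangle+\sum_t\omega_t(\phi_t(u)-\phi_t(\bar v))\le-R\|b+\omega\|\le-R.\qedhere
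\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $R\ge10\|\sigma\|$ and $n>\dim\E+mNK^2$. We use problems in which every $h_i(y)$ equals $h(U^\top y)$ and every $g_i$ is the indicator function of $X$. Here $U:\E\to\R^n$ is a linear isometry whose columns are chosen while the method runs. We first show that reaching $|\theta|<R$ takes $NK$ evaluations on one family of problems and $NK^2$ subproblems on another. We then rescale.

\emph{Step 1: evaluations.} Let $X$ be the ball of radius $3R$ around $x^0=0$. Subproblems then carry no information about $U$. Suppose that the method makes fewer than $NK$ evaluations, and regard its output as one more query.

Fix $U$ on $\E_0$. When the $j$th query $y^j$ arrives, $U$ has been fixed on $\E_{(j-1)K}$. We require all remaining columns to be orthogonal to $y^1,\ldots,y^j$, and extend $U$ to $\E_{jK}$ accordingly. Then $U^\top y^j$ lies in $\E_{(j-1)K}$, so it is of stage $j$. By Lemma \ref{lem:chain}(i), the answer to the query depends only on columns already fixed. Finally, complete $U$ subject to these requirements. The point $u$ of Lemma \ref{lem:chain}(ii) satisfies $Uu\in X$, so the output has $\theta\le-R$.

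\emph{Step 2: subproblems.} Let $Z$ be the set of all $(x,z,w)\succeq0$ such that
\[
\|x\|\le2R,\quad\|z\|\le2R,\quad\sum_qw_q=2R,\quad x_t\le\sum_{q>tK^2}w_q,\quad\sqrt Kz_j\le\sum_{q>(j-1)K}w_q
\]
for all $t$ and $j$. It is convex and compact, with diameter at most $\sqrt{24}R<6R$. Take $X=UZ$. Let $x^0$ be the image of the point whose only nonzero coordinate is $w_0=2R$. For $1\le q\le NK^2$, the set $Z$ has two properties.

(a) \emph{If $v\in Z\cap\E_q$, then $\nabla h(v)\in\E_q$ and $\theta(Uv)\le-R$.} Indeed, for $j=\lceil q/K\rceil$,
\[
\sqrt Kz_j\le\sum_{q'\in I_j}w_{q'}\le\sqrt K\|w_{I_j}\|,
\]
so $v$ is of stage $j$. The spaces $\E_q$ and $\E_{jK}$ differ only in $w$-coordinates. These vanish at $v$, and $h$ is even in each of them. Hence Lemma \ref{lem:chain}(i) gives $\nabla h(v)\in\E_q$. Setting $w_{NK^2+1}=2R$ in the point $u$ of Lemma \ref{lem:chain}(ii) puts it in $Z$ without changing $\langle\nabla h(v),u-v\rangle$.

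(b) \emph{If $q<NK^2$, every point of $Z$ has the same projection onto $\E_q$ as some point of $Z\cap\E_{q+1}$.} To see this, move all the mass of $w$ beyond index $q+1$ to index $q+1$, and set to zero all coordinates of $x$ and $z$ outside $\E_q$. The constraints on the remaining coordinates keep their right-hand sides.

We keep $U$ fixed on $\E_q$ after $q-1$ subproblems, starting with $q=1$. Suppose that the $q$th subproblem arrives, with $q<NK^2$. We require all remaining columns to be orthogonal to its vectors $a_1,\ldots,a_m$. Its objective at $Uv$ then depends only on the projection of $v$ onto $\E_q$. By (b), we can extend $U$ to $\E_{q+1}$ and return a minimizer in $U(Z\cap\E_{q+1})$.

While $U$ is fixed only on $\E_q$, any point $y$ that a feasible method evaluates or outputs must lie in $U(Z\cap\E_q)$. Otherwise we could complete $U$ with columns that are also orthogonal to $y$. This would give a problem consistent with all previous answers for which $y\notin X$. By (a), every evaluation is therefore answered using only columns already fixed. Also by (a), an output produced after fewer than $NK^2$ subproblems has $\theta\le-R$.

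\emph{Step 3: scaling.} Replace $h_i(y)$ by $(2\epsilon/R)h_i(6Ry/D)$ and $X$ by $(D/(6R))X$. The diameter is now at most $D$, and the outputs in Steps 1 and 2 have $|\theta|\ge2\epsilon$. By Lemma \ref{lem:reg}, there is $C_2\ge1$, depending only on $\mu$, such that the scaled problems are instances whenever
\begin{equation}\label{admissible}
C_2\big(K^{\frac{1+3\nu}2}R^\nu+R^\mu\big)\le\frac{M_\nu D^{1+\nu}}\epsilon,\qquad
\frac{C_2N}R\le\frac\Delta\epsilon,\qquad
N=1\ \text{ or }\ C_2R^\mu\le\frac{\rho D^{1+\mu}}\epsilon .
\end{equation}
Take $C_0=20C_2$, and choose $c\in(0,1/C_2]$ with $10C_1(2cC_2)^{1/(1+\mu)}\le1$. Set
\[
R=\max\Big\{10,\Big(\frac{\cR}{2C_2}\Big)^{1/\mu}\Big\},\qquad K=\Big\lfloor\Big(\frac{\cM}{2C_2R^\nu}\Big)^{p_1}\Big\rfloor .
\]
Let $N$ be the largest number of the form $2^{\ell+1}-1$ not exceeding $\max\{1,c\cB R\}$.

The hypotheses of the theorem give $R^\nu\le R^\mu\le\cM/(2C_2)$. So $K\ge1$, and the first condition in \eqref{admissible} holds. The second holds because $C_2N/R\le\max\{C_2,\cB\}\le\Delta/\epsilon$. If $N=1$, the third holds and $10\|\sigma\|=10\le R$. If $N>1$, then $N\le c\cR R\le2cC_2R^{1+\mu}$, so $10\|\sigma\|\le R$ by Lemma \ref{lem:gate}(i). In this case $R>10$, and hence $2C_2R^\mu=\cR=\rho D^{1+\mu}/\epsilon$. This gives the third condition.

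Finally, $N\ge c\cB R/3$, and $R$ is within a constant factor of $\cR^{1/\mu}$. Therefore $NK\ge c_0T(p_1)$ and $NK^2\ge c_0T(p_2)$ for a suitable $c_0>0$. \qed

\section{Conclusions}\label{sec:concl}

We have determined the cost of reaching a small Pareto stationarity gap with conditional gradient subproblems under a H\"older condition. One parameter-free descent method attains the bound \eqref{Tp} for evaluations and subproblems simultaneously, and adapts to the degree of nonconvexity. For $\nu<1$ it improves both exponents of \cite{cty} for convex problems, and for nonconvex problems whenever $\mu>\nu$. The matching lower bounds concern deterministic methods in high dimension, and the bound on subproblems assumes feasible evaluations. Randomized methods, evaluations outside the domain and numerical performance have not been studied here.

\end{document}
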